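# From Small Dominions to Small Strategies: Quasipolynomial Separation for Any Combination of Few Parity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive quasipolynomial algorithm for parity games separates the small dominions of one player from those of the other. We ask whether the same can be done for small *strategies*, in games where the players need memory. We consider games in which every vertex carries $k$ priorities from $\{1,\dots,d\}$ and the winner is an arbitrary function of the $k$ highest priorities seen infinitely often. Solving them is PSPACE-hard already for $k=2$. Nevertheless, in a game with $m$ edges, the vertices where Even has a winning strategy of size at most $p$ can be separated from those where Odd has one in time $m\cdot p^{O(k^2\log(2+d/\log p))}$. Hence, for polylogarithmic $k$, the winner can be found in time quasipolynomial in the size of the game and in a given upper bound on the winner's memory. Already for $k=2$, bounding only one player's strategies makes the problem NP-hard, and a polynomial algorithm would break a cryptosystem of Applebaum, Barak, and Wigderson.

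## 1. Introduction

In a parity game, Even and Odd move a token through a graph whose vertices carry priorities, and the highest priority that recurs forever decides the winner. In a *$k$-dimensional game*, each vertex carries $k$ priorities. A play then has $k$ highest recurring priorities, and the winner is a prescribed function of them.

These games include all Boolean combinations of $k$ parity conditions, which arise when a specification is assembled from $k$ deterministic parity automata. They also include the Muller games whose Zielonka DAG has width $k$.

Parity games are now known to be solvable in polynomial time; see Comin [Com26], who refines an algorithm due to OpenAI. A second dimension changes the picture. The disjunction of two parity conditions is NP-complete [CHP07], general two-dimensional games are PSPACE-hard (Section 5), and the players may need memory. The best general algorithms we know of are exponential in the number of priorities [DJW97, HJP26] or of vertices [LKX24]. Bounded synthesis [SF07] therefore looks only for small strategies, but finding those is hard as well [Ehl11].

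Our starting point is the algorithm of Parys [Par19], in the form given by Lehtinen, Parys, Schewe, and Wojtczak [LPSW22]. Its recursive calls take two precision parameters, $p_E$ and $p_O$. A call returns a set that contains Even's dominions of size up to $p_E$ and avoids Odd's dominions of size up to $p_O$. Since parity games are positionally determined, the size of a dominion is also the size of a strategy that wins in it. In higher dimensions the two measures differ. *What can be computed if the precision parameters bound the sizes of strategies?*

We show that separation remains quasipolynomial for every winning condition of polylogarithmic dimension. With $p=\max(p_E,p_O)$, our algorithm takes time
$$m\cdot p^{O\left(k^2\log\left(2+\frac d{\log p}\right)\right)}.$$
For fixed $k$ this has the same shape as the bound in [LPSW22]. In particular, if we are promised that the winner of an $n$-vertex game needs at most $\mu$ memory states, then we can name the winner in time $m\cdot(\mu n)^{O(k^2\log d)}$. Nothing is assumed about the loser. We know of no earlier subexponential algorithm under this promise, even for the exclusive or of two parity conditions.

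The main idea is to let a referee with little memory stop the play. The referee looks for $p+1$ moments such that every segment between two of them would, if repeated forever, be won by the same player. Such moments cannot occur while the opponent follows a winning strategy of size $p$. For one parity condition these are essentially the witnesses of Calude et al. [CJK+17]. The referee joins two witnesses of half the size across a gap that dominates both in every coordinate. It cannot choose which player wins the gap, so it prepares a half-size witness for *each* player beforehand. The new step is to find a dominating gap in $k$ coordinates while keeping track of only $O(k)$ earlier moments.

Section 3 presents the algorithm, and Section 4 a variation that uses polynomial space for fixed $k$. Section 5 shows what cannot be expected: the algorithm neither checks the promise nor constructs a winning strategy, and both tasks are NP-hard.

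## 2. Preliminaries

Fix $k\ge1$ and $d\ge2$, and write $[d]=\{1,\dots,d\}$. Vectors are compared coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum (the *join*) and minimum. Logarithms are binary.

A *$k$-dimensional game* consists of:

- a finite directed graph with vertex set $V$, $n$ vertices, $m$ edges and no dead ends (self-loops are allowed);
- a partition of $V$ between Even ($\mathsf E$) and Odd ($\mathsf O$);
- a labelling $\pi\colon V\to[d]^k$ and a set $W\subseteq[d]^k$.

A *play* is an infinite path, in which the owner of the current vertex chooses the next one. Its *limit* is the join of the labels that occur on it infinitely often. Even is the *winner* of the vectors in $W$, Odd is the winner of the others, and a play is won by the winner of its limit. We write $\wp$ for a player and $\bar\wp$ for the opponent. A membership test for $W$ counts as one step.

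A *strategy graph* of $\wp$ is a finite directed graph $H$ without dead ends, with a map $\nu$ from its nodes to $V$, such that

- $\nu$ maps edges to edges, and
- if $\nu(h)$ belongs to $\bar\wp$, then every successor of $\nu(h)$ is the image of a successor of $h$.

From $\nu(h)$, player $\wp$ can thus ensure that the play is the image of a path of $H$. The graph is *winning* if $\wp$ wins the images of all its infinite paths. Its image in $V$ is then a *dominion* of $\wp$. The *cost* of a dominion is the least number of nodes of a winning strategy graph with that image.

In a parity game, the cost of a dominion equals its size. In general, if $\wp$ wins from $v$ with $\mu$ memory states, then the reachable pairs of a vertex and a memory state form a winning strategy graph. So $v$ lies in a dominion of cost at most $\mu n$.

A set $S\subseteq V$ is a *$(p_E,p_O)$-separator* if it contains all Even's dominions of cost at most $p_E$ and is disjoint from all Odd's dominions of cost at most $p_O$.

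The *positions* of a word $w=a_1\cdots a_t$ over $[d]^k$ are $0,1,\dots,t$; they lie between the letters. For $i<j$ let $w[i,j]=a_{i+1}\vee\dots\vee a_j$, and let $w[i,i]$ be the zero vector. A *$\wp$-clique* is a set of positions such that $\wp$ is the winner of $w[i,j]$ for all its elements $i<j$. A single position is a clique of both players.

Two lemmata about cliques underlie the algorithm.

**Lemma 2.1.** *Let $H$ be a winning strategy graph of $\wp$ with at most $p$ nodes, and let $h_0\cdots h_t$ be a path in $H$. Then every $\bar\wp$-clique in $w=\pi(\nu(h_0))\cdots\pi(\nu(h_{t-1}))$ has at most $p$ elements.*

*Proof.* Any $p+1$ positions include some $i<j$ with $h_i=h_j$. Repeating the cycle $h_i\cdots h_j$ forever gives a path of $H$ with limit $w[i,j]$. The winner of $w[i,j]$ is therefore $\wp$. ∎

**Lemma 2.2.** *Let $b\le x<e\le f$ be positions with $w[x,e]=w[b,f]$, and let $\wp$ be the winner of this vector. If $K_1\subseteq\{b,\dots,x\}$ and $K_2\subseteq\{e,\dots,f\}$ are $\wp$-cliques, then $K_1\cup K_2$ is a $\wp$-clique of size $|K_1|+|K_2|$.*

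*Proof.* The two sets are disjoint. For $i\in K_1$ and $j\in K_2$ we have $w[x,e]\le w[i,j]\le w[b,f]$, so all three vectors are equal. ∎

## 3. A quasipolynomial-time algorithm

### 3.1. The algorithm

The referee is a recursive procedure $\mathrm{Read}(B,p_E,p_O)$, which consumes a nonempty prefix of an infinite word. It returns

- $\mathsf E$, having read an Even-clique of size greater than $p_O$; or
- $\mathsf O$, having read an Odd-clique of size greater than $p_E$; or
- $\bot$, having read a letter that is not below the *bound* $B\in[d]^k$.

Some variables are *marks*, that is, positions in the word. The current position is `now`. For a mark $x$, we write $\langle x\rangle=w[x,\mathtt{now}]$ for the join of the letters read since $x$. The procedure uses a mark only through this vector, so it need not store the position itself.

The procedure has two phases. The first reads *batches*. A batch is a factor of the word that contains a half-size clique of each player. The auxiliary procedure Cover finds a batch that is dominated by the letters after it, dealing with one coordinate at a time.

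In the second phase, let $z$ be the join of those later letters. The referee looks for another half-size clique of the winner of $z$, using only letters below $z$. If some other letter arrives, then $z$ grows and the phase starts again. The batch stays dominated, and it is useful whoever wins the new $z$.

**Algorithm 1.**

```
Read(B, pE, pO):
 1  if pE = 0 or pO = 0 then
 2      read one letter a
 3      if not a ≤ B then return ⊥
 4      if pO = 0 then return E else return O
 5  x := Cover(k)
 6  loop
 7      z := ⟨x⟩
 8      if z ∈ W then o := Read(B ∧ z, pE, ⌊pO/2⌋)
 9               else o := Read(B ∧ z, ⌊pE/2⌋, pO)
10      if o ≠ ⊥ then return o
11      if not ⟨x⟩ ≤ B then return ⊥

Cover(t):
12  if t = 0 then
13      o := Read(B, pE, ⌊pO/2⌋);  if o ≠ E then exit o
14      o := Read(B, ⌊pE/2⌋, pO);  if o ≠ O then exit o
15      return now
16  s' := now;  x' := Cover(t−1)
17  repeat
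18      s := s';  x := x'
19      s' := now;  x' := Cover(t−1)
20  until ⟨s⟩ and ⟨s'⟩ agree in coordinate t
21  return x
```

Cover uses the parameters $B,p_E,p_O$ of the enclosing invocation of Read, and its other variables are local. The command `exit o` ends that invocation of Read with result $o$. Formally, a *batch* is the factor read by a call $\mathrm{Cover}(0)$ that reaches Line 15.

To compute a separator, we run $\mathrm{Read}((d,\dots,d),p_E,p_O)$ on the labels of the play. We output the set $S$ of vertices from which Even can force the result $\mathsf E$.

### 3.2. Correctness

The *answer* of a call to Read is the pair $(o,J)$, where $o$ is its result and $J\in[d]^k$ is the join of the letters it has read. A pair $(o,J)$ is *legal for $B$* if $o=\bot$ holds exactly when $J\not\le B$.

An invocation with $p_E,p_O\ge1$ learns about the word only from the answers of its recursive calls to Read. On receiving $(o,J)$, it replaces $\langle x\rangle$ by $\langle x\rangle\vee J$ for each of its marks $x$.

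**Lemma 3.1.** *Let $p_E,p_O\ge1$. Suppose that each recursive call to* Read *made by an invocation $\mathrm{Read}(B,p_E,p_O)$ is answered by an arbitrary pair that is legal for the bound of that call. Then the invocation ends after finitely many calls, with an answer legal for $B$.*

*Proof.* We show by induction on $t$ that $\mathrm{Cover}(t)$ returns or exits. This is clear for $t=0$. For $t\ge1$, let $c_j\in[d]$ be coordinate $t$ of the join of everything read during the $j$th call to $\mathrm{Cover}(t-1)$. After call $j+1$, Line 20 compares $\max(c_j,c_{j+1})$ with $c_{j+1}$. The loop continues only if $c_{j+1}<c_j$, so there are at most $d+1$ calls.

The main loop continues only after an answer $(\bot,J)$ with $J\le B$. By legality $J\not\le B\wedge z$, and hence $J\not\le z$. Thus $z$ strictly increases, and there are at most $kd$ iterations.

Finally, all recursive calls have bounds below $B$. An answer with $J\not\le B$ therefore has result $\bot$, and the invocation at once ends with $\bot$ in Line 11, 13 or 14. If no such answer occurs, none of these lines produces $\bot$. ∎

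Lines 1–4 also give a legal answer. By induction on $p_E+p_O$, every call to Read terminates on every infinite word, with a legal answer.

**Lemma 3.2.** *Suppose that $\mathrm{Cover}(t)$ returns $x$. Then it has read a batch from some position $b$ to $x$, and from the moment of return onwards, $\langle b\rangle$ and $\langle x\rangle$ agree in coordinates $1,\dots,t$.*

*Proof.* Once two marks agree in a coordinate, they agree in it forever, because both vectors are joined with the same letters. The case $t=0$ is immediate.

For $t\ge1$, the mark $x$ was returned by the call to $\mathrm{Cover}(t-1)$ that ran from $s$ to $s'$. The induction hypothesis gives a batch with $s\le b\le x\le s'$, and agreement in the first $t-1$ coordinates. Moreover,
$$\langle s\rangle\ge\langle b\rangle\ge\langle x\rangle\ge\langle s'\rangle.$$
By Line 20, all four vectors agree in coordinate $t$. ∎

**Lemma 3.3.** *If $\mathrm{Read}(B,p_E,p_O)$ returns a player $\wp$, then the word it has read contains a $\wp$-clique of size greater than $p_{\bar\wp}$.*

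*Proof.* We use induction on $p_E+p_O$. In Line 4 we have $p_{\bar\wp}=0$, and a single position suffices.

Otherwise the result $\wp$ is passed on from a recursive call. If that call was made with $p_{\bar\wp}$ unchanged, the induction hypothesis gives the claim. This covers the exits in Lines 13 and 14. It also covers Line 10 when the winner of $z$ is $\bar\wp$.

It remains to consider Line 10 when the winner of $z$ is $\wp$. Let the last recursive call run from position $e$ to position $f$. Lemma 3.2 for $t=k$ gives a batch from $b$ to $x$ with
$$w[b,e]=w[x,e]=z.$$
The batch is nonempty, so $z$ is nonzero and $x<e$. The last call did not return $\bot$, so $w[e,f]\le z$. Hence $w[b,f]=z$.

By the induction hypothesis, the batch contains a $\wp$-clique of size at least $\lfloor p_{\bar\wp}/2\rfloor+1$: it comes from Line 13 if $\wp=\mathsf E$, and from Line 14 otherwise. The factor from $e$ to $f$ contains such a clique as well. By Lemma 2.2, their union is a $\wp$-clique of size at least $2\lfloor p_{\bar\wp}/2\rfloor+2>p_{\bar\wp}$. ∎

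**Lemma 3.4.** *The set $S$ is a $(p_E,p_O)$-separator.*

*Proof.* With the bound $(d,\dots,d)$, the referee always returns a player. Let $v$ lie in the image of a winning strategy graph of $\wp$ with at most $p_\wp$ nodes, and let $\wp$ follow that graph from $v$. By Lemma 3.3, the result $\bar\wp$ would require a $\bar\wp$-clique of size greater than $p_\wp$, which Lemma 2.1 excludes. So $\wp$ forces the result $\wp$. Thus $v\in S$ if $\wp=\mathsf E$, and $v\notin S$ if $\wp=\mathsf O$. ∎

### 3.3. Analysis

Assume that $p_E,p_O\ge1$ and $p=\max(p_E,p_O)\ge2$. Put $\ell=\lfloor\log p_E\rfloor+\lfloor\log p_O\rfloor+2$, so that $\log p\le\ell\le4\log p$. We regard the referee as a deterministic automaton, whose states are its configurations just before Line 2.

In such a configuration, at most $\ell$ invocations of Read are waiting for a recursive call. Each waits in Line 8, in Line 9, or inside $k+1$ nested calls to Cover with two possible call sites each. This gives at most $2^{k+2}$ control locations per invocation, and at most $2^{(k+2)\ell+1}$ for the whole stack. The control locations determine all precision parameters.

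Each waiting invocation has at most $3k$ marks in use: either $x$ in the main loop, or $s\le x\le s'$ in each $\mathrm{Cover}(t)$ with $t\ge1$ (only $s'$ in Line 16). Listed from the outermost call inwards, the marks are in chronological order. In each coordinate, their vectors thus form a non-increasing sequence of at most $T=3k\ell$ numbers from $\{0,\dots,d\}$. For given control locations, there are at most $\binom{d+T}{T}$ such sequences.

The bounds and the variables $z$ need no extra storage. An invocation ends as soon as it reads a letter that is not below its bound. So an invocation waiting in Line 8 or 9 still has $z=\langle x\rangle$, and these vectors determine all the bounds.

Using $\binom{d+T}{T}\le(e(1+d/T))^T$, the number of states is at most
$$N=2^{(k+2)\ell+1}\binom{d+T}{T}^{k}=p^{O\left(k^2\log\left(2+\frac d{\log p}\right)\right)}.$$
A transition is computed in a number of steps polynomial in $k\ell$. The set $S$ is obtained from one attractor computation in the product of the game with this automaton, which has $O(mN)$ edges. We have proved the following.

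**Theorem 3.5.** *Given a $k$-dimensional game with $m$ edges and priorities in $[d]$, and positive integers $p_E,p_O$ with $p=\max(p_E,p_O)\ge2$, one can compute a $(p_E,p_O)$-separator in time*
$$m\cdot p^{O\left(k^2\log\left(2+\frac d{\log p}\right)\right)}.$$

The theorem can be read in several ways.

- With no promise at all, it names for every vertex a player who has no winning strategy graph of the given size through that vertex.
- If the winner from $v$ is known to need at most $\mu$ memory states, then $p_E=p_O=\mu n$ identifies the winner in time $m\cdot(\mu n)^{O(k^2\log d)}$.
- If $d$ and $\mu$ are polynomial in $n$, this is $n^{O(\log n)}$ for fixed $k$, and quasipolynomial for polylogarithmic $k$.

It also applies to Muller games. Here each vertex has one of $c\ge2$ colours, and the winner depends on the set of colours seen infinitely often. The *Zielonka DAG* [Zie98, HD05] is the least family of sets that contains the set of all colours and, with each member, its maximal nonempty subsets that have the opposite winner. Its *width* is the largest number of pairwise incomparable members. Parity conditions have width one.

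**Corollary 3.6.** *In a Muller game whose condition is given by a Zielonka DAG of width $k$, a $(p,p)$-separator can be computed in time $m\cdot p^{O(k^2\log c)}$, for $p\ge2$.*

*Proof.* A nonempty set $X$ of colours has the same winner as any minimal member of the DAG that contains it, since otherwise a smaller member would contain it. So the winner is determined by which members contain $X$.

By Dilworth's theorem, the DAG splits into $k$ chains, which can be found in polynomial time. Give a colour, as its $t$th priority, one plus the number of members of the $t$th chain that omit it. The maximum over $X$ is one plus the number of members of that chain that do not contain $X$. The game is therefore $k$-dimensional, with $d\le c+1$. ∎

## 4. A variation with less memory

The product above takes quasipolynomial space. We now let the computation follow the recursion of the referee, so that the product is never built. As in the solution of pushdown games [Wal01], a call is told where Even wants to be when it ends.

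### 4.1. The algorithm

Consider an invocation $\mathrm{Read}(B,p_E,p_O)$ with $p_E,p_O\ge1$. Give it one more mark, at its starting position, from which it can report its answer. When it is about to call Read, its *frame* consists of its control location and the vectors of its marks in use.

A frame $f$ determines the arguments $\mathrm{args}(f)$ of that call. Together with a legal answer $\alpha$ to the call, it determines $\mathrm{next}(f,\alpha)$, which is either the next frame or the answer of the whole invocation. We keep only the frames reachable by legal answers from the first frame $f_0$. By Lemma 3.1, they form an acyclic graph.

A *target* for $B$ is a table $X$ that assigns a set $X[\alpha]\subseteq V$ to each answer $\alpha$ legal for $B$. Let $\mathrm{CPre}(U)$ consist of Even's vertices with some successor in $U$ and Odd's vertices with all successors in $U$.

**Algorithm 2.**

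```
Solve(B, pE, pO, X):
 1  if pE = 0 or pO = 0 then
 2      return { v : v ∈ CPre(X[α]), where α is the answer
                     of Read(B, pE, pO) on the letter π(v) }
 3  Y := X
 4  for each frame f, in reverse topological order, do
 5      Y[f] := Solve(args(f), α ↦ Y[next(f, α)])
 6  return Y[f0]
```

### 4.2. Correctness

Say that a play $v_0v_1\cdots$ *meets* $X$ if the referee, reading $\pi(v_0)\pi(v_1)\cdots$, stops after $t$ letters with an answer $\alpha$ such that $v_t\in X[\alpha]$.

**Lemma 4.1.** *$\mathrm{Solve}(B,p_E,p_O,X)$ returns the set of vertices from which Even can force the play to meet $X$, when the referee is $\mathrm{Read}(B,p_E,p_O)$.*

*Proof.* We use induction on $p_E+p_O$. In the base case $t=1$, and Line 2 is the definition.

Otherwise we show, in reverse topological order, that $Y[f]$ is the set of vertices from which Even can force the play to meet $X$ when the referee is resumed at frame $f$.

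From $f$, the referee first performs the call $\mathrm{args}(f)$, which ends with some answer $\alpha$ at some vertex $u$. The remaining game depends only on $\mathrm{next}(f,\alpha)$ and $u$. Even wins it exactly when $u\in Y[\mathrm{next}(f,\alpha)]$. This holds by Line 3 if $\mathrm{next}(f,\alpha)$ is an answer, and by the inner induction if it is a frame. So Even succeeds from $f$ exactly when she can make the call meet the target in Line 5, and the outer induction hypothesis applies. ∎

Take $B=(d,\dots,d)$, with $X[(\mathsf E,J)]=V$ and $X[(\mathsf O,J)]=\emptyset$ for all $J$. Then Solve returns the separator $S$ of Lemma 3.4.

### 4.3. Analysis

An invocation has at most $Q=2^{k+2}(d+1)^{k(3k+1)}=d^{O(k^2)}$ frames. The recursion has depth at most $\ell$, so there are at most $2Q^\ell$ calls to Solve.

We store targets as tables of pointers to sets. A base call takes time $O(km)$. Every other call takes $d^{O(k^2)}$ steps to build its graph of frames and its targets, and it stores at most $Q$ sets of vertices.

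**Theorem 4.2.** *Under the assumptions of Theorem 3.5, Algorithm 2 computes a $(p_E,p_O)$-separator in time $m\cdot p^{O(k^2\log d)}$. It uses $n\cdot d^{O(k^2)}\log p$ words of memory besides the input, which is polynomial for fixed $k$.*

## 5. Limitations

We now examine the promise and the running time. We use one construction throughout, a variant of the literal-choosing games in the known hardness proofs [HD05, CHP07].

Let $\Psi=Q_ry_r\cdots Q_1y_1\,F$ be a quantified Boolean formula, where $F$ is a conjunction of nonempty clauses. Even owns the existential variables and Odd the universal ones. The game $G(\Psi)$ is played in rounds, each starting at a vertex *hub*.

1. Odd chooses a clause, whose literals are then treated in order.
2. For each literal, the owner of its variable announces a value. The other player may *challenge* the announcement, by passing through a challenge vertex.
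3. If the announced value makes the literal true, the play returns to *hub*. If all the literals have been made false, it returns there through a vertex *bad*.

A challenge of $y_j$ has label $(2j+3,2j+2)$ if the announced value is 1, and $(2j+2,2j+3)$ if it is 0. The vertex *bad* has label $(3,3)$, and all other vertices have label $(2,2)$.

If $y_j$ is the highest variable challenged infinitely often, its owner loses when the limit is $(2j+3,2j+3)$, and wins otherwise. The first case means that both values of $y_j$ are challenged infinitely often. If there are finitely many challenges, Odd wins the limit $(3,3)$ and Even wins $(2,2)$.

The game has size linear in $F$. If all variables are existential, we write $G(F)$. Even then wins exactly when some coordinate of the limit is even, which is a disjunction of two parity conditions.

**Lemma 5.1.** *Even wins $G(\Psi)$ from hub if $\Psi$ is true, and Odd wins otherwise. Moreover, if $G(F)$ has $n$ vertices, then hub lies*

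1. *in an Even's dominion of cost at most $n$, if $F$ is satisfiable;*
2. *in an Odd's dominion of cost at most $2^qn$, if some unsatisfiable set of clauses of $F$ uses at most $q$ variables.*

*Proof.* Let $\wp$ be Even if $\Psi$ is true and Odd otherwise. Fix functions witnessing this, which give each variable of $\wp$ in terms of the opponent's variables of higher index.

Player $\wp$ records a value for each of the opponent's variables, initially arbitrary. The functions extend this record to a full assignment, which satisfies $F$ if $\wp=\mathsf E$ and falsifies it otherwise. Player $\wp$ announces values from this assignment and, if $\wp=\mathsf O$, chooses clauses that it falsifies. An announcement of the opponent is challenged exactly when it differs from the record, and the record is then updated.

Suppose $y_j$ is the highest variable challenged infinitely often. If it is the opponent's, its challenged values alternate, so $\wp$ wins. If it belongs to $\wp$, the recorded values of all higher variables are eventually constant. Then so is the value of $y_j$, and again $\wp$ wins.

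If there are finitely many challenges, then eventually all announcements agree with one fixed assignment. From then on, *bad* is never visited if $\wp=\mathsf E$, and is visited in every round if $\wp=\mathsf O$.

In case 1, Even's record is empty. In case 2, Odd uses this strategy for the unsatisfiable set of clauses, so his record has at most $q$ bits. ∎

**Proposition 5.2.** *The following hold for $k=2$.*

1. *Deciding the winner, with $W$ given as a table, is PSPACE-hard.*
2. *It is NP-hard to compute a set that contains Even's dominions of cost at most $n$ and avoids Odd's whole winning region.*
3. *Suppose that $(p,p)$-separators can be computed in time polynomial in $n$, $d$ and $p$. Let $g\colon\{0,1\}^r\to\{0,1\}^s$ be given by one truth table per output bit, over the nonempty set of inputs that this bit reads. Suppose that some unknown $q+1$ output bits together read at most $q$ inputs. Then a test, running in time polynomial in $2^q$ and the description of $g$, accepts every string in the range of $g$ and rejects at least half of $\{0,1\}^s$.*

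*Proof.* Items 1 and 2 follow directly from Lemma 5.1.

For Item 3, given $u\in\{0,1\}^s$, express $g(y)=u$ by a formula $F_u$ with one clause for each row of a truth table that disagrees with $u$. Compute a $(2^qn,2^qn)$-separator in $G(F_u)$, and accept if it contains *hub*. If $u$ is in the range, then $F_u$ is satisfiable and the test accepts.

The hidden output bits take at most $2^q$ of their $2^{q+1}$ possible values. So for at least half of all $u$, their clauses form an unsatisfiable set on at most $q$ variables, and the test rejects. ∎

Item 2 is essentially the hardness result of [CHP07]. The same games show that it is NP-hard to decide whether a vertex lies in an Even's dominion of cost at most $n$, which is Even's half of the promise.

It is also NP-hard to produce a winning strategy graph when a small one exists, because a proposed graph can be checked in polynomial time. Indeed, it has a path with limit $z$ exactly when its nodes with labels below $z$ induce a strongly connected component that contains a cycle and has join $z$.

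Applebaum, Barak, and Wigderson [ABW10] base a public-key cryptosystem on the hardness of the task in Item 3, with $q=O(\log r)$. The public key is $g$, and the secret key is the hidden set of outputs. A bit is encrypted by sending either a value of $g$ or a random string. A polynomial version of Theorem 3.5 would break this system. This is evidence that superpolynomial time is needed; we do not prove a matching lower bound.

**Remark 5.3.** The dimension has to be restricted when $W$ is given by a Boolean formula $\varphi$ on the $k$ parities. Let Even repeatedly choose, for each $t\le k$ in turn, between two vertices that have priority 1 or 2 in coordinate $t$ and priority 1 elsewhere. If $\varphi$ is satisfiable, she wins without memory. Otherwise Odd wins every play. So for unbounded $k$, separation is NP-hard already with $p_E=p_O=n$.

Finally, we show that the usual separating automata cannot give Theorem 3.5. Following Czerwiński et al. [CDF+19], call a nondeterministic safety automaton a *strong $p$-separator* for $\wp$ if

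- it accepts only words won by $\wp$, and
- it accepts the label sequence of every infinite path in every labelled graph with at most $p$ nodes whose infinite paths are all won by $\wp$.

**Proposition 5.4.** *For the exclusive or of two parity conditions with $d\ge2p+2$, every strong $p$-separator for either player has at least $2^p$ states.*

*Proof.* Consider the player who wins when exactly one coordinate of the limit is even. For the other player, add one to all first coordinates below. Let the automaton have $N$ states. For $1\le j\le p$, put $a_{j,1}=(2j+1,2j)$ and $a_{j,0}=(2j,2j+1)$.

Fix $\sigma\in\{0,1\}^p$. The letters $a_{j,\sigma_j}$ form a chain, so every infinite word over them is winning. Every such word labels a path in the complete graph with loops on these $p$ letters, and is therefore accepted.

Let $u_0$ be empty and $u_j=(a_{j,\sigma_j}u_{j-1})^N$. Any run over $u_j$ repeats a state at two of the $N+1$ block boundaries. It thus contains a loop with join $a_{j,\sigma_j}$, which in turn contains a run over $u_{j-1}$. From an accepting run on $u_p^\omega$ we obtain $p$ nested loops, and a reachable state $q_\sigma$ that lies on all of them.

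Suppose $q_\sigma=q_\tau$ and $\sigma_j\ne\tau_j$. Alternating the two $j$th loops forever gives an accepted word with limit $(2j+1,2j+1)$, which is losing. So the $2^p$ states $q_\sigma$ are distinct. ∎

## 6. Conclusion

We have shown that the two-sided guarantee of [Par19, LPSW22] extends from small dominions in parity games to small strategies in all games of polylogarithmic dimension. For parity games, the guarantee was a step towards an exact solution. In two dimensions, exact solving is PSPACE-hard and one-sided separation is NP-hard, while two-sided separation remains quasipolynomial.

Our referee is a separating automaton in the weak sense of Bojańczyk and Czerwiński [BC18]: it only distinguishes the plays of the two players' small winning graphs. For the exclusive or, Section 3.3 and Proposition 5.4 show that weak separators have quasipolynomial size while strong ones need exponential size. The gap is absent for the player with a plain conjunction of parity conditions. There, a product of $k$ strong separators already gives quasipolynomial separation, which we regard as folklore. Anand et al. [AFG+21] construct strong separators for disjunctions involving mean-payoff objectives.

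Stopping a Muller game after finitely many moves goes back to McNaughton [McN00] and to Fearnley and Zimmermann [FZ10]. Their scores count repetitions of a single set and identify the true winner, but plays may last exponentially long. Hausmann, Jurdziński, and Piterman [HJP26] extend the recursion of [LPSW22] to Emerson–Lei games. They solve these games exactly, in time factorial in the number of colours.

We do not know whether the factor $k^2$ in the exponent can be lowered to $k$. Nor do we know whether small strategies can be separated in time quasipolynomial in the size of the Zielonka DAG when its width is unrestricted.
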